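\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\rad}{\mathfrak{r}}
\newcommand{\bias}{\mathfrak{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\title{Optimism Is Minimax Optimal for Safe Multi-Armed Bandits\\ with Any Family of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study safe multi-armed bandits in which an arm is safe only if it meets every constraint in an arbitrary, possibly infinite, family $\F$. Doubly optimistic strategies pay for uniform convergence over $\F$. The learner only has to \emph{test} each arm, and testing can be far cheaper than estimation, so it is unclear whether this payment is necessary.

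We show that it is. For every $\F$, the minimax regret with $K$ arms, $T=Kn$ rounds and worst-case tolerance levels equals $T\big(\rad(n)+\sqrt{\log n/n}\big)$ up to universal constants, where $\rad$ is the Rademacher complexity of $\F$. This follows from a theorem on hypothesis testing: for every function class, there are thresholds for which testing whether all means lie below them is as hard as estimating all the means. The proof thins the class along a random subtree of Talagrand's chaining tree.

We also treat fixed tolerance levels. Optimism then has sublinear regret whenever any strategy does, and it needs at most quadratically more rounds, which is tight. Any gain over it is destroyed by a slight relaxation of the constraints, up to a logarithm for bounded outcomes and up to constants for Gaussian outcomes.
\end{abstract}

\section{Introduction}

In the safe bandit problem of \citet{chen}, each of $K$ arms has an unknown mean reward and an unknown mean safety risk, and an arm is safe if its risk is below a given tolerance. We consider this problem with many risks. A pull of arm $k$ reveals a reward of mean $\mu^k$ and an \emph{outcome} $S\sim P^k$. The learner is given a family $\F$ of risk functions with tolerances $\alpha_f$, and arm $k$ is safe if $P^kf:=\E[f(S)]\le\alpha_f$ for all $f\in\F$. With $\mu^*$ the best mean reward of a safe arm, and $A_t$ the arm played in round $t$, the regret is
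\begin{equation}\label{eq:regret}
\mathcal R_T:=\sum_{t\le T}\max\Big(0,\ \mu^*-\mu^{A_t},\ \sup_{f\in\F}\big(P^{A_t}f-\alpha_f\big)\Big).
\end{equation}

\textbf{Clinical Trials.} The outcome records a patient's covariates and side effects. A drug should be safe for each side effect, and in each subgroup of patients. The rate of an adverse event $y\in\{0,1\}$ in a subgroup $G$ is at most $a$ exactly when the mean of $a+\mathbf 1_G\cdot(y-a)$ is at most $a$. Subgroups defined by ranges of age, weight and laboratory values already give infinitely many strongly dependent constraints.

\citet{chen} analyse one constraint. They remark that their doubly optimistic method should extend to vector risks and general safe sets, and that the dependence between signals may matter more as constraints are added. We ask what a family of constraints costs, and whether optimism remains the right principle.

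\textbf{Why might optimism be wasteful?} Optimism keeps an arm until its empirical violation exceeds what uniform convergence over $\F$ can explain. Yet the learner needs only one bit about each arm's safety. Learning a law on $d$ points takes order $d$ samples, whereas testing it for uniformity takes $\sqrt d$ \citep{paninski}, and even tolerant testing takes only $d/\log d$ \citep{valiant}. Lower bounds for estimation therefore do not carry over to this problem.

Our contributions are as follows.

\textbf{The Minimax Regret of Every Family.} We determine the minimax regret for every $\F$ under worst-case tolerances, up to universal constants, and show that a doubly optimistic strategy attains it (Theorem~\ref{thm:main}). No entropy, smoothness or symmetry condition is imposed. The lower bound needs only finitely many constraints from $\F$, with one common tolerance that the learner knows.

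\textbf{Testing Is as Hard as Uniform Convergence.} The main step is that, for every function class, the worst-case separation rate for testing its constraints has the order of its Rademacher complexity (Theorem~\ref{thm:testing}).

\textbf{Fixed Tolerances.} For each fixed choice of tolerances we characterise when sublinear regret is possible, and show that optimism loses at most a square in the number of rounds per arm (Theorem~\ref{thm:square}). The square can occur (Proposition~\ref{prop:gap}). However, every set of constraints has a slight relaxation on which essentially no gain is possible (Theorem~\ref{thm:local}). For Gaussian outcomes this holds up to constants, for every convex safe set and every norm.

\subsection{Related Work}

\textbf{Safe and Constrained Bandits} The per-round regret and the form of our strategy are from \citet{chen}. Earlier, \citet{agrawal} applied double optimism to aggregate convex constraints, using coordinate-wise confidence intervals. Work on safe linear bandits treats finitely many constraints by a union bound \citep{doss,colts}. Function classes appear in \citet{sridharan} and \citet{pandit} in a different role, as models of how an unknown constraint varies with the action and context. We know of no earlier lower bound that captures the complexity of a general family of constraints.

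\textbf{Testing Versus Estimation} Testing is easier than estimation in many classical problems \citep{ingster}. For positivity and related shape constraints it is nearly as hard, up to logarithms \citep{juditsky}. \citet{blanchard} show that Euclidean separation rates for convex null hypotheses range from dimension-free to nearly the estimation rate. Randomly built properties that are about as hard to test as to learn go back to \citet{ggr}, and \citet{blais} derive testing lower bounds from a variant of VC dimension, again up to a logarithm. These results concern particular geometries or a single scale. Ours holds for every class and loses only a constant. Separately, \citet{chakraborty} bound the gap between tolerant and non-tolerant testing by a square for label-invariant properties. Theorem~\ref{thm:square} is of the same flavour, with convexity in place of invariance, and uses the classical birthday argument.

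\textbf{Methodological Approaches} Our construction combines the majorizing measure theorem \citep{talagrand}, hypercontractivity \citep{odonnell}, and soft covering by layered random codebooks \citep{wyner,cuff}. The new observation is that a small random subtree of a chaining tree is such a codebook.

\section{Definitions and Setup}

A \emph{safety standard} assigns a \emph{violation} $V(P)\ge0$ to each outcome law $P$, and $P$ is \emph{safe} if $V(P)=0$. We consider two kinds.

\textbf{Bounded outcomes.} Here $P$ is any law on a measurable space $\X$, and $\F$ is a countable family of measurable maps $\X\to[0,1]$. A tolerance vector $\alpha\in[0,1]^\F$ defines
\[V(P):=0\vee\sup_{f\in\F}(Pf-\alpha_f).\]
To fix the scale of risks relative to rewards, we assume that some $f\in\F$ takes two values at least $1/2$ apart. We call $\alpha$ \emph{simple} if finitely many $f$ have one common tolerance, and all others have the vacuous tolerance $1$. The \emph{Rademacher complexity} of $\F$ is
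\begin{equation}\label{eq:rad}
\rad(N):=\sup_{x_1^\pm,\dots,x_N^\pm\in\X}\E\sup_{f\in\F}\Big|\frac1N\sum_{i\le N}\xi_i\,\frac{f(x_i^+)-f(x_i^-)}2\Big|,
\end{equation}
where the $\xi_i$ are independent uniform signs. Under our normalisation, this is within a constant factor of the usual uncentred version.

\textbf{Gaussian outcomes.} Here $P=\mathcal N(\nu,I_d)$ with $\nu\in\mathbb R^d$, and $V(P):=\dist(\nu,\Sf)$ for a nonempty closed convex set $\Sf$. The distance is in any norm, scaled so that $\|\cdot\|\le\|\cdot\|_2$. Among the theorems, only Theorems~\ref{thm:upper} and~\ref{thm:local} concern this model.

In both models, $\widehat V_\ell$ denotes the violation of the empirical law, respectively the empirical mean, of $\ell$ samples. The \emph{bias} of the standard is
\[\bias(\ell):=\sup_{P\text{ safe}}\E_P[\widehat V_\ell].\]

An instance consists of $K\ge2$ joint laws of a reward in $[0,1]$ and an outcome, with at least one safe arm. Let $k^*$ be a best safe arm, $\Delta^k:=0\vee(\mu^*-\mu^k)$, and $\Gamma^k:=1\wedge V(P^k)$. The regret is $\mathcal R_T=\sum_t\Delta^{A_t}\vee\Gamma^{A_t}$, which is \eqref{eq:regret} for bounded outcomes. Arm $k$ is played $N_T^k$ times. The \emph{minimax regret} $\M_T$ of a standard is the infimum over strategies, which know the standard and $T$, of the supremum of $\E[\mathcal R_T]$ over instances.

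Throughout, $T=Kn$ for an integer $n\ge3$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

\section{A Doubly Optimistic Strategy}

Let $b\ge\bias$ be a non-increasing \emph{allowance}. Both $b=\bias$ and, for bounded outcomes, $b=2\rad$ are valid choices (Lemma~\ref{lem:regular}). If arm $k$ has been played $\ell$ times, with empirical mean reward $\widehat\mu^k_\ell$ and empirical violation $\widehat V^k_\ell$, its indices are
\[U^k:=\widehat\mu^k_\ell+w(\ell),\qquad L^k:=\widehat V^k_\ell-b(\ell)-w(\ell),\qquad\text{where } w(\ell):=\sqrt{6\log(n\vee\ell)/\ell}.\]

\begin{algorithm}[h]
\caption{Doubly Optimistic Play for a General Standard}\label{alg}
\begin{algorithmic}[1]
\STATE Play each arm once.
\FOR{$t=K+1,\dots,T$}
\STATE $\Pi_t\gets\{k:L^k\le0\}$.
\STATE Play an arm of $\Pi_t$ with the largest $U^k$, or any arm if $\Pi_t$ is empty.
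\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis, in \S\ref{app:upper}, follows familiar lines. Define $\Phi_b(n):=\max_{\ell\le n}\ell\,(1\wedge b(\ell))$.

\begin{theorem}\label{thm:upper}
In either model, Algorithm~\ref{alg} satisfies
\[\E[\mathcal R_T]\le2K\Phi_b(n)+12K\sqrt{n\log n}.\]
Further, $\E[N_T^k]\le\ell+5K/n$ for every $\ell$ such that $2w(\ell)<\Delta^k$ or $b(\ell)+2w(\ell)<\Gamma^k$.
\end{theorem}

In particular, if $b(\ell)\to0$, then regret and unsafe play are logarithmic in $T$ on every instance.

\section{Lower Bound}

Our main result is that this strategy is minimax optimal for every family of constraints.

\begin{theorem}\label{thm:main}
For every $\F$, every $K\ge2$ and every $n\ge3$,
\[c\,T\Big(\rad(n)+\sqrt{\tfrac{\log n}n}\Big)\ \le\ \sup_\alpha\M_T\ \le\ 12\,T\Big(\rad(n)+\sqrt{\tfrac{\log n}n}\Big).\]
Algorithm~\ref{alg} with $b=2\rad$ attains the upper bound, and the lower bound holds for a simple $\alpha$.
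\end{theorem}

Standard estimates of $\rad$ give the following orders, each capped at $T$.
\begin{center}
\begin{tabular}{ll}
\toprule
Family of constraints&Minimax regret\\
\midrule
$d$ side effects, with $\X=[0,1]^d$&$\sqrt{KT\log(dT/K)}$\\
Any class of events of VC dimension $v\ge1$&$\sqrt{KT(v+\log(T/K))}$\\
Lipschitz functions on $[0,1]^D$, for fixed $D\ge3$&$K^{1/D}T^{1-1/D}$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Remark} The theorem also covers the extension suggested by \citet{chen}, where the penalty is the distance of the mean outcome from a convex safe set. Let $\X\subset\mathbb R^d$ have diameter one in some norm, and let $\F$ be a countable dense subset of the dual unit ball, with each functional shifted into $[0,1]$. The proof of Theorem~\ref{thm:upper} applies unchanged to the distance penalty. A simple $\alpha$ defines a polyhedron, and the distance from it is at least $V$. So Theorem~\ref{thm:main} gives the worst-case regret over convex safe sets, for every norm and every set of possible risk profiles.

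The lower bound passes through testing. A \emph{test} maps $j$ outcomes to a rejection probability. Call a standard \emph{$(j,\varepsilon,\delta)$-hard} if there are priors $\Lambda_0$ on safe laws and $\Lambda_1$ on laws with $V\ge\varepsilon$ with the following property: every test on $j$ samples that rejects with probability at least $3/4$ under $\Lambda_1$ also rejects with probability at least $\delta$ under $\Lambda_0$.

\begin{lemma}\label{lem:reduction}
If a standard is $(j,\varepsilon,\delta)$-hard with $j\le n$, then $\M_T\ge\min\{(1\wedge\varepsilon)jK/16,\ \delta T/2\}$.
\end{lemma}

\begin{theorem}\label{thm:testing}
For every $\F$ and every $j\ge1$, some tolerance vector is $(j,\,c\,\rad(j),\,1/40)$-hard. If $\rad(j)\ge C\sqrt{\log(2j)/j}$, it can be chosen simple.
\end{theorem}

Empirical means estimate all the $Pf$ to within $O(\rad(j))$, so Theorem~\ref{thm:testing} is tight. Under the condition in its second part, there is thus a finite subfamily $\F'$ for which the single number $\max_{f\in\F'}Pf$ is as hard to estimate as the whole vector $(Pf)_{f\in\F}$.

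The idea is as follows. Take pairs $x_i^\pm$ that nearly attain $\rad(N)$, where $j=\eta N$ for a small constant $\eta$. A sign vector $\xi$ defines the uniform law $P_\xi$ on the points $x_i^{\xi_i}$. For a typical $\xi$, some \emph{witness} $f$ has a mean about $\rad(N)$ above its average over $\xi$. We want to keep so few witnesses that a typical $P_\xi$ satisfies all their constraints, but so many that the laws violating them still look typical to an observer with $j$ samples.

The majorizing measure theorem arranges the witnesses in a tree whose levels use $2^i$ bits. By hypercontractivity, an observer who sees an $\eta$ fraction of the signs learns only $O(\eta2^i)$ of those bits. So a random subtree with $O(\eta2^i)$ bits per level already looks like the whole tree. Chaining depends on the square root of the number of bits, so the complexity of the subtree is only $O(\sqrt\eta)\,\rad(N)$. Thinning all scales at once is what avoids logarithmic losses. The proofs are in \S\ref{app:lower}.

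\section{Fixed Standards}

A particular standard can be much easier than the worst one, since adding constraints can make testing easier. We now bound how much a strategy tailored to it can gain. In this section Algorithm~\ref{alg} uses $b=\bias$. The proofs are in \S\ref{app:fixed}.

\subsection{Optimism Loses at Most a Square}

\begin{theorem}\label{thm:square}
For every standard with bounded outcomes and every $j\le n$, we have $\M_T\ge Kj\,\bias(j^2)/64$. Consequently:
\begin{enumerate}
\item $\M_T=o(T)$ as $n\to\infty$ if and only if $\bias(\ell)\to0$, and in this case Algorithm~\ref{alg} has regret $o(T)$.
\item If $\M_{Kn}\le\varepsilon Kn$, then over $Kn^2$ rounds Algorithm~\ref{alg} has expected regret at most $256\varepsilon+17\sqrt{\log n}/n$ per round.
\end{enumerate}
\end{theorem}

Thus one-sided uniform convergence under the safe laws is necessary and sufficient for learning. The square cannot be replaced by a smaller power.

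\begin{proposition}\label{prop:gap}
Let $K=2$ and $\X=\{1,\dots,2d\}$, let $\F$ consist of the indicators of sets of size $d$, and let $\alpha\equiv1/2$. For each $\varepsilon>0$, we have $\M_T\le\varepsilon T$ once $T\ge C_\varepsilon\sqrt d$. For $T\le d$, the worst-case regret of Algorithm~\ref{alg} is at least $(T-6\log T-1)/2$.
\end{proposition}

\subsection{Gains over Optimism Are Fragile}

A \emph{$\rho$-relaxation} of a standard raises each tolerance by an amount in $[0,\rho]$. For Gaussian outcomes, it replaces $\Sf$ by a closed convex $\Sf'$ with $\Sf\subset\Sf'\subset\{\nu:\dist(\nu,\Sf)\le\rho\}$. Let $\lambda(N)=\log(2N)$ for bounded outcomes, and $\lambda(N)=1$ for Gaussian outcomes.

\begin{theorem}\label{thm:local}
Take any standard in either model, and any $N$ with $\beta:=\bias(N)\ge C/\sqrt N$. Then some $2\beta$-relaxation is $(\lfloor cN/\lambda(N)\rfloor,\ \beta/5,\ 1/40)$-hard.

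Consequently, for any standard, let $N\le n$ attain the maximum in $\Phi_\bias(n)$. Then some $2\bias(N)$-relaxation has minimax regret $\M_T'$ such that Algorithm~\ref{alg}, run on the original standard, satisfies
\[\E[\mathcal R_T]\le C\lambda(n)\,\M_T'+CK\sqrt{n\log n}.\]
\end{theorem}

Every $2\beta$-relaxation has bias at most $3\beta$ at sample size $N$, so thresholding $\widehat V_N$ tests it at separation $O(\beta)$. For Gaussian outcomes, the plug-in test is therefore minimax over a neighbourhood of any convex null hypothesis, in any norm, up to constants in the sample size and separation, once its bias exceeds the parametric rate. The faster rates that special sets allow do not survive perturbations of the size of that bias.

\textbf{Remark} The hard standards are built probabilistically and depend on the horizon. We do not give a formula for the minimax regret of each fixed standard, and we do not know whether the factor $\log(2N)$ is needed for bounded outcomes.

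\appendix

\section{Notation and Tools}\label{app:tools}

Let $u$ be either the uniform law on $\{\pm1\}^N$ or the standard Gaussian law on $\mathbb R^d$. For a finite set of vectors $\T$, let $g(\T):=\E\max_{t\in\T}\ip t\gamma$, with $\gamma$ standard Gaussian. For $\eta\in(0,1)$, let $\kappa_\eta$ be the density of an $\eta$-correlated pair with respect to $u\otimes u$. On the cube, $\kappa_\eta(\zeta,\zeta')=\prod_i(1+\eta\zeta_i\zeta_i')$. In Gaussian space it is Mehler's kernel. In both cases $\int\kappa_\eta(\zeta,\zeta)\,du<\infty$. For a law $\pi$, define
\[\mathcal I_\eta(\pi):=\iint\kappa_\eta\,d\pi\,d\pi=\sum_D\eta^{|D|}\,\widehat\pi(D)^2.\]
Here $\widehat\pi(D)$ is the mean under $\pi$ of the Walsh or normalised Hermite polynomial indexed by $D$, and $|D|$ is its degree. We write $u_A$ for $u$ conditioned on $A$.

We use the following published results.

\emph{Majorizing measure theorem} \citep[Theorem 2.4.1]{talagrand}. There is a universal $C_\star\ge1$ such that every finite $\T$ has nested partitions $\mathcal A_0,\mathcal A_1,\dots$ with $|\mathcal A_i|\le2^{2^i}$ and
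\begin{equation}\label{eq:mm}
\max_{t\in\T}\sum_{i\ge0}2^{i/2}\diam A_i(t)\le C_\star\,g(\T).
\end{equation}
Here $A_i(t)$ is the cell of $\mathcal A_i$ containing $t$, and diameters are Euclidean.

\emph{Hypercontractivity} \citep[due to Bonami and Nelson; see][Ch.~9 and 11]{odonnell}. The noise operator with correlation $\sqrt\eta$ is a contraction from $L^{1+\eta}(u)$ to $L^2(u)$. Applied to $\mathbf 1_A/u(A)$, this gives
\begin{equation}\label{eq:hyper}
\mathcal I_\eta(u_A)\le u(A)^{2/(1+\eta)-2}\le u(A)^{-2\eta}.
\end{equation}

\emph{Concentration.} A function of $N$ independent variables with differences bounded by $1/N$ is sub-Gaussian, and each of its tails at distance $x$ from the mean is at most $e^{-2Nx^2}$. For an $N^{-1/2}$-Lipschitz function of a standard Gaussian vector, each tail is at most $e^{-Nx^2/2}$.

\textbf{The laws $P_\xi$.} For bounded outcomes, given $N$ pairs $x_i^\pm$, put
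\[P_\xi:=\frac1N\sum_i\delta_{x_i^{\xi_i}},\qquad\bar P:=\E_{\xi\sim u}P_\xi,\qquad t_f:=\Big(\frac{f(x_i^+)-f(x_i^-)}{2N}\Big)_{i\le N}.\]
Then $P_\xi f=\bar Pf+\ip{t_f}\xi$. For Gaussian outcomes, given $\nu_0$ and $N$, put $P_\xi:=\mathcal N(\nu_0+\xi/\sqrt N,I_d)$.

\begin{lemma}\label{lem:regular}
\emph{(a)} $\bias$ and $\rad$ are non-increasing, $N\rad(N)$ is non-decreasing, and $\bias\le2\rad$ for bounded outcomes.

\emph{(b)} If $M\le N$, then $\sqrt M\,\rad(M)\le3\sqrt N\,\rad(N)$.

\emph{(c)} For any $N$ pairs and any finite $\T\subset\{t_f:f\in\F\}$, we have $g(\T)\le6\rad(N)$.
\end{lemma}

\begin{proof}
(a) An average of $N+1$ terms is the mean of its leave-one-out averages. Convexity then shows that $\bias$ and $\rad$ do not increase. Adding a pair with $x^+=x^-$ shows that $B(N):=N\rad(N)$ does not decrease. For safe $P$, the empirical violation is at most $\sup_f|\widehat Pf-Pf|$, and symmetrisation gives $\bias\le2\rad$.

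(b) Repeat each of $M$ pairs $k=\lfloor N/M\rfloor\ge N/(2M)$ times. A sum of $k$ signs is symmetric and has mean absolute value at least $\sqrt{k/3}$. Jensen's inequality over these absolute values gives $B(N)\ge B(kM)\ge\sqrt{k/3}\,B(M)$. Thus $B(M)\le3\sqrt{M/N}\,B(N)$.

(c) This is the usual multiplier argument \citep{lt}. Write $\gamma_i=\xi_i\int_0^\infty\mathbf 1\{|\gamma_i|>y\}\,dy$, and let $M_y$ count the $i$ with $|\gamma_i|>y$. Since $\E M_y\le Ne^{-y^2/2}$, part (b) gives
\[g(\T)\le\frac1N\int_0^\infty\E B(M_y)\,dy\le3\rad(N)\int_0^\infty e^{-y^2/4}\,dy\le6\rad(N).\qedhere\]
\end{proof}

\section{Proof for the Doubly Optimistic Strategy}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Draw each arm's samples in advance. Each of $\widehat\mu^k_\ell$ and $\widehat V^k_\ell$ deviates from its mean by $w(\ell)$ in a given direction with probability at most $(n\vee\ell)^{-3}$. These probabilities sum over $\ell$ to at most $2/n^2$. By Jensen's inequality $\E\widehat V^k_\ell\ge\Gamma^k$, and for a safe arm $\E\widehat V^k_\ell\le b(\ell)$.

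Let $E$ be the event that $U^{k^*}\ge\mu^*$ and $L^{k^*}\le0$ at every sample size. Then $\mathbb P(E^c)\le4/n^2$. Call $(k,\ell)$ \emph{misleading} if $\widehat\mu^k_\ell>\mu^k+w(\ell)$ or $\widehat V^k_\ell<\Gamma^k-w(\ell)$. Each arm has at most $4/n^2$ misleading pairs in expectation.

Suppose that $E$ holds, and that $k$ is played after $\ell\ge1$ earlier plays. Then $U^k\ge\mu^*$ and $L^k\le0$. Unless $(k,\ell)$ is misleading,
\[\Delta^k\le2w(\ell)\qquad\text{and}\qquad\Gamma^k\le b(\ell)+2w(\ell).\]
Both $b$ and $w$ are non-increasing. So for $\ell$ as in the second claim, $\E N^k_T\le\ell+4/n^2+4T/n^2\le\ell+5K/n$.

For the first claim, let $\psi:=1\wedge(b+2w)$ and $\Psi:=\max_{\ell\le n}\ell\psi(\ell)\le\Phi_b(n)+2\sqrt{6n\log n}$. Let $m_k$ count the plays of $k$ that are neither initial nor misleading. The last of them has $\ell\ge m_k$. Hence, on $E$, they cost at most $m_k\psi(m_k)\le\Psi(1+m_k/n)$ in total. The sum over $k$ is at most $2K\Psi$. Initial plays, misleading plays and $E^c$ add at most $K+4K/n^2+4K/n\le3K$ in expectation. Finally, $4\sqrt{6n\log n}+3\le12\sqrt{n\log n}$.
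\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

The key statement is the following.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\eta=2^{-q}$ for an integer $q\ge1$. Let $\T$ be a finite set of vectors, let $u(\Omega)\ge1/2$, and let $\tau:\Omega\to\T$ be measurable. There is a finitely supported law $\pi$ on $\Omega$ such that
\[\mathcal I_\eta(\pi)\le14\qquad\text{and}\qquad\E_{\xi\sim u}\max_{\zeta\in\supp\pi}\ip{\tau(\zeta)}\xi\le4C_\star\sqrt\eta\,g(\T).\]
\end{lemma}

Its first conclusion makes $\pi$ hard to distinguish from $u$.

\begin{lemma}\label{lem:observe}
In either model, let $j\le\eta N$, and let $\pi$ be finitely supported with $\mathcal I_\eta(\pi)\le14$. Suppose that $P_\xi$ is safe with $u$-probability at least $0.99$, and that $V(P_\zeta)\ge\varepsilon$ for all $\zeta\in\supp\pi$. Then the standard is $(j,\varepsilon,1/40)$-hard.
\end{lemma}

We also need a two-point bound. Take $f,x^\pm$ with $f(x^+)-f(x^-)\ge1/2$, and $a\in(0,1/2]$. Let $P$ be uniform on $\{x^+,x^-\}$, and let $Q$ put masses $1/2\pm a$ on $x^\pm$. Constrain $f$ alone, at level $Pf$. The likelihood ratio of $Q^{\otimes j}$ to $P^{\otimes j}$ has second moment $(1+4a^2)^j$. By Cauchy--Schwarz, this simple standard is
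\begin{equation}\label{eq:two}
\big(j,\ a/2,\ \tfrac12e^{-4ja^2}\big)\text{-hard}.
\end{equation}

We prove the theorems first, and then the lemmas.

\subsection{Proof of Theorem~\ref{thm:testing}}

Fix a universal $\eta=2^{-q}$ with $24C_\star\sqrt\eta\le1/16$. Put $N=j/\eta$ and $r=\rad(N)$. By Lemma~\ref{lem:regular}(b),
\begin{equation}\label{eq:compare}
\sqrt N\,r\ge\sqrt j\,\rad(j)/3,\qquad\text{that is,}\qquad r\ge\sqrt\eta\,\rad(j)/3.
\end{equation}
Let $J=1$ for the first claim, and $J=\lceil8/r\rceil$ for the second. We may assume that
\begin{equation}\label{eq:large}
r\ge32\sqrt{\log(2J)/N}.
\end{equation}
Indeed, if this fails with $J=1$, then $\rad(j)\le C/\sqrt j$ by \eqref{eq:compare}, and \eqref{eq:two} with $a=1/(2\sqrt j)$ proves the first claim. The hypothesis of the second claim gives $\sqrt N\,r\ge(C/3)\sqrt{\log(2j)}$, and so $J\le9\sqrt{j/\eta}$. This implies \eqref{eq:large} when $C$ is large.

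\emph{Choosing a group of constraints.} Choose $N$ pairs and a finite $\F_0\subset\F$ with $\E\max_{f\in\F_0}|\ip{t_f}\xi|\ge3r/4$. For the second claim, split $\F_0$ into at most $J$ groups, on each of which $\bar Pf$ varies by at most $r/8$. For the first claim, use a single group.

For a group $\mathcal G$, let $Z_{\mathcal G}(\xi)=\max_{f\in\mathcal G}\ip{t_f}\xi$. It has differences bounded by $1/N$. The maximum of the at most $2J$ variables $Z_{\mathcal G}(\pm\xi)$ has mean at least $3r/4$. By the sub-Gaussian maximal inequality and \eqref{eq:large}, some $\mathcal G$ satisfies
\[\E Z_{\mathcal G}\ge3r/4-\sqrt{\log(2J)/(2N)}\ge r/2.\]
Also by \eqref{eq:large}, any maximum of this form deviates from its mean by $r/16$ in a given direction with probability at most $e^{-Nr^2/128}\le2^{-8}$.

\emph{Thinning.} The set $\Omega=\{Z_{\mathcal G}\ge3r/8\}$ has $u(\Omega)\ge1/2$. For $\zeta\in\Omega$, let $f_\zeta$ attain $Z_{\mathcal G}(\zeta)$. Apply Lemma~\ref{lem:thin} with $\tau(\zeta)=t_{f_\zeta}$, and put $\F'=\{f_\zeta:\zeta\in\supp\pi\}$. By Lemma~\ref{lem:regular}(c),
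\[\E\max_{f\in\F'}\ip{t_f}\xi\le24C_\star\sqrt\eta\,r\le r/16.\]
Hence $\max_{f\in\F'}\ip{t_f}\xi\le r/8$ with probability at least $0.99$.

\emph{The tolerances.} For $f\in\F'$, set $\alpha_f=\bar Pf+r/8$ for the first claim, and $\alpha_f=\max_{f'\in\mathcal G}\bar Pf'+r/8$ for the second. Set all other tolerances to $1$. In both cases,
\[\bar Pf+r/8\le\alpha_f\le\bar Pf+r/4\qquad(f\in\F').\]
So $P_\xi$ is safe with probability at least $0.99$. For $\zeta\in\supp\pi$,
\[P_\zeta f_\zeta\ge\bar Pf_\zeta+3r/8\ge\alpha_{f_\zeta}+r/8,\]
which also shows that the tolerances are at most $1$. By Lemma~\ref{lem:observe}, the standard is $(j,r/8,1/40)$-hard, and \eqref{eq:compare} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:regular}(a) gives $\Phi_{2\rad}(n)\le2n\rad(n)$, so the upper bound follows from Theorem~\ref{thm:upper}.

Use \eqref{eq:two} with $j=n$ and $a=\sqrt{\log n/(16n)}$. Lemma~\ref{lem:reduction} gives a simple standard with
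\[\M_T\ge T\min\Big\{\tfrac1{128}\sqrt{\log n/n},\ \tfrac14n^{-1/4}\Big\}=\tfrac{T}{128}\sqrt{\log n/n}.\]
This suffices unless $\rad(n)\ge C\sqrt{\log(2n)/n}$. In that case, Theorem~\ref{thm:testing} and Lemma~\ref{lem:reduction} give a simple standard with $\M_T\ge cT\rad(n)$, which again suffices.\qed

\subsection{Proof of Lemma~\ref{lem:thin}}

Take partitions $\mathcal A_i$ satisfying \eqref{eq:mm}. For $i\ge0$, the \emph{$i$-cells} are the preimages under $\tau$ of the cells of $\mathcal A_{q+i}$, with null cells discarded. They form nested partitions of $\Omega$, up to a null set. If $a_i$ is the number of $i$-cells, then
\begin{equation}\label{eq:cells}
a_i^{2\eta}\le2^{2\eta\cdot2^{q+i}}=4^{2^i}.
\end{equation}

\emph{The random tree.} Let $M_i=8^{2^i-1}$. Choose $H\ge1$ so large that $\int\kappa_\eta(\zeta,\zeta)\,du_\Omega\le M_H/2$. Consider the rooted tree of depth $H$ in which every node at depth $i<H$ has $8^{2^i}$ children. It has $M_i$ nodes at depth $i$.

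Label the root with a sample from $u_\Omega$. Given the label of a node at depth $i$, label its children with independent samples from $u_A$, where $A$ is the $i$-cell of that label. Let $\pi$ be the law of the label of a uniformly chosen leaf.

Resampling within a finer cell preserves $u_A$. Two facts follow. First, every label has marginal law $u_\Omega$. Second, given that a node at depth $i$ has $i$-cell $A$, the labels of two leaves below different children of that node are independent with law $u_A$.

\emph{The bound on $\mathcal I_\eta$.} Consider two leaves whose last common ancestor is at depth $i<H$. Put $p_A=u(A)/u(\Omega)$. By \eqref{eq:hyper}, concavity and \eqref{eq:cells}, the expected value of $\kappa_\eta$ at their labels is
\[\sum_{i\text{-cells }A}p_A\,\mathcal I_\eta(u_A)\le u(\Omega)^{-2\eta}\sum_Ap_A^{1-2\eta}\le2a_i^{2\eta}\le2\cdot4^{2^i}.\]
Two independent uniform leaves share their ancestor at depth $i$ with probability $1/M_i$. The event that they coincide contributes at most $1/2$, by the choice of $H$. Therefore
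\[\E\,\mathcal I_\eta(\pi)\le\frac12+\sum_{i\ge0}\frac{2\cdot4^{2^i}}{M_i}=\frac12+16\sum_{i\ge0}2^{-2^i}<14.\]
Fix a labelling with $\mathcal I_\eta(\pi)\le14$.

\emph{The bound on the maximum.} For an edge $e$ from depth $i$ to depth $i+1$, let $v_e$ be the value of $\tau$ at the child's label minus its value at the parent's label. For $\xi\sim u$, let $W\ge0$ be the least number such that
\[\ip{v_e}\xi\le W\,2^{i/2}\|v_e\|_2\qquad\text{for all $i$ and all such $e$}.\]
There are $M_{i+1}\le64^{2^i}$ edges leaving depth $i$. In both models, $\ip v\xi$ exceeds $z\|v\|_2$ with probability at most $e^{-z^2/2}$. Hence
\[\mathbb P(W>z)\le1\wedge\sum_{i\ge0}\big(64e^{-z^2/2}\big)^{2^i}\le1\wedge128e^{-z^2/2}.\]
It follows that $\E W^2\le2\log128+2<16$, so $\E W\le4$.

Let $t$ and $t_0$ be the values of $\tau$ at a leaf and at the root. The labels of all descendants of a node at depth $i$ lie in its $i$-cell. So, on the path to this leaf, the edge leaving depth $i$ has $\|v_e\|_2\le\diam A_{q+i}(t)$. Summing along the path and using \eqref{eq:mm},
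\[\ip t\xi\le\ip{t_0}\xi+W\,2^{-q/2}\sum_{i\ge0}2^{(q+i)/2}\diam A_{q+i}(t)\le\ip{t_0}\xi+W\sqrt\eta\,C_\star\,g(\T).\]
Maximise over leaves and take expectations, noting that $\E\ip{t_0}\xi=0$.\qed

\subsection{Proofs of Lemmas~\ref{lem:observe} and~\ref{lem:reduction}}

\begin{proof}[Proof of Lemma~\ref{lem:observe}]
Let $\mathbb Q_\pi$ and $\mathbb Q_u$ be the laws of $j$ samples from $P_\xi$ when $\xi\sim\pi$ and $\xi\sim u$ respectively. We claim that $d\mathbb Q_\pi/d\mathbb Q_u$ has second moment at most $\mathcal I_\eta(\pi)$ under $\mathbb Q_u$.

For bounded outcomes, the samples are a function of $j$ uniform indices and the signs of $\xi$ at these indices. Let $I$ be the set of indices drawn. By Parseval's identity, the second moment for this richer observation is $\sum_D\mathbb P(D\subset I)\widehat\pi(D)^2$. A union bound over the ways of assigning distinct draws to the elements of $D$ gives $\mathbb P(D\subset I)\le(j/N)^{|D|}\le\eta^{|D|}$. Passing to a function of the observation cannot increase the second moment.

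For Gaussian outcomes, a sufficient statistic is $\sqrt{j/N}\,\xi+\gamma$, with $\gamma$ an independent standard Gaussian vector. Under $u$, two independent posterior draws of $\xi$ have correlation $\eta'=j/(N+j)\le\eta$. So the second moment is $\mathcal I_{\eta'}(\pi)\le\mathcal I_\eta(\pi)$.

If a test $\phi$ has $\mathbb Q_\pi\phi\ge3/4$, Cauchy--Schwarz now gives $\mathbb Q_u\phi\ge(3/4)^2/14>0.04$. Conditioning $u$ on the event that $P_\xi$ is safe lowers this by at most $0.01$. Take that conditional law for $\Lambda_0$, and $\pi$ for $\Lambda_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Suppose that a strategy has worst-case regret below $(1\wedge\varepsilon)jK/16$. Let arm $K$ have reward $0$ and a fixed safe law. Let the other arms have reward $1$ and outcome laws drawn independently from $\Lambda_1$. The total number $\mathcal U$ of plays of these arms satisfies $\E\,\mathcal U<jK/16\le T/16$. So some $k<K$ has $\E N_T^k<j/8$. By Markov's inequality, the event
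\[E=\{N_T^k\le j,\ \mathcal U\le T/2\}\]
has probability at least $3/4$.

This event depends on arm $k$ only through its first $j$ outcomes. Its conditional probability given those outcomes is therefore a test, which does not depend on the law of arm $k$. By hardness, $E$ has probability at least $\delta$ when that law is instead drawn from $\Lambda_0$. Then $\mu^*=1$, and on $E$ arm $K$ is played at least $T/2$ times. The worst-case regret is thus at least $\delta T/2$.
\end{proof}

\section{Proofs for Fixed Standards}\label{app:fixed}

\subsection{Proofs of Theorem~\ref{thm:square} and Proposition~\ref{prop:gap}}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Assume that $\beta:=\bias(j^2)>0$. Choose a safe $P$ whose empirical law $\widehat P$ on $j^2$ samples has $\E V(\widehat P)\ge\beta/2$. Since $V\le1$, the event $\{V(\widehat P)\ge\beta/4\}$ has probability at least $\beta/4$. Let $\Lambda_1$ be the law of $\widehat P$ conditioned on this event, and let $\Lambda_0$ be the point mass at $P$.

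When we draw $j$ times from $\widehat P$, some index repeats with probability less than $1/2$. Given distinct indices, and before conditioning, the draws have law $P^{\otimes j}$. So a test $\phi$ rejects under $\Lambda_1$ with probability at most $1/2+(4/\beta)P^{\otimes j}\phi$. The standard is thus $(j,\beta/4,\beta/16)$-hard, and Lemma~\ref{lem:reduction} gives $\M_T\ge Kj\beta/64$.

Taking $j=n$ and using monotonicity shows that $\bias\to0$ is necessary for sublinear regret. If $\bias\to0$, then $\Phi_\bias(n)=o(n)$, and Theorem~\ref{thm:upper} applies.

Finally, suppose that $\M_{Kn}\le\varepsilon Kn$. For $\ell\le n^2$, take $j=\lfloor\sqrt\ell\rfloor\ge\sqrt\ell/2$. Then $\ell\bias(\ell)\le64\varepsilon n\ell/j\le128\varepsilon n^2$. Apply Theorem~\ref{thm:upper} with $n^2$ in place of $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Only the uniform law is safe, and $V$ is at most the total variation distance from it. At any fixed accuracy and error probability, uniformity can be tested with $O(\sqrt d)$ samples \citep{paninski}. Test both arms, estimate their rewards, and commit to the empirically best arm that passes. Taking the accuracies and error probabilities to be small multiples of $\varepsilon$ proves the first claim.

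For $\ell\le d$, every empirical law has violation $1/2$, so $\bias(\ell)=1/2$ and Algorithm~\ref{alg} excludes no arm. Let one arm be safe with reward $0$, and let the other have a deterministic outcome and reward $1$. After its first play, the safe arm is chosen only while $w(\ell)\ge1$. So it is played at most $6\log T+1$ times, and every other round costs $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

Let $p=10^{-3}$. Take $C$ so large that, in both concentration bounds of \S\ref{app:tools}, a one-sided deviation of $\beta/25$ has probability at most $p$.

Index the linear constraints by $f$, and let $e_f(\xi)$ be the signed excess of constraint $f$ under $P_\xi$. For bounded outcomes, $e_f(\xi)=P_\xi f-\alpha_f$. For Gaussian outcomes, $f$ ranges over the vectors of the dual unit ball with $h(f):=\sup_{\nu\in\Sf}\ip f\nu<\infty$. In that case $e_f(\xi)=\ip f{\nu_0+\xi/\sqrt N}-h(f)$ and $t_f:=f/\sqrt N$. In both models, $V(P_\xi)=0\vee\sup_fe_f(\xi)$.

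We first choose the laws $P_\xi$ and a finite set $\mathcal G$ of constraints so that:
\begin{enumerate}
\item[(i)] for $f\in\mathcal G$, we have $e_f(\xi)=0.6\beta+\ip{t_f}\xi-c_f$ with $c_f\ge0$;
\item[(ii)] the set $\Omega=\{\max_{f\in\mathcal G}e_f\ge0.9\beta\}$ has $u(\Omega)\ge1/2$;
\item[(iii)] $\E V(P_\xi)\le2\beta$ and $u(V(P_\xi)>2\beta)\le3p$.
\end{enumerate}

\emph{Gaussian outcomes.} The distance from $\Sf$ is a supremum of countably many of the excesses. So we can choose $\nu_0\in\Sf$ and a finite $\mathcal G$ with $\E\max_{f\in\mathcal G}e_f\ge0.95\beta$. Then (i) holds because $\nu_0\in\Sf$. Since $\E V(P_\xi)\le\beta$, concentration gives (ii) and (iii).

\emph{Bounded outcomes.} Choose a safe $P$ with $\E_P\widehat V_N\ge0.95\beta$, and draw all the $x_i^\pm$ independently from $P$. For each $\xi$, the laws $P_\xi$ and $P_{-\xi}$ are independent empirical laws of $N$ samples from $P$. With probability at least $1-2p$, we have $0.9\beta<V(P_\xi)\le1.1\beta$. In that case let $f_\xi$ be the first $f$, in a fixed enumeration, with $P_\xi f-\alpha_f>0.9\beta$. It depends only on $P_\xi$. So, except with a further probability $p$, we have $P_{-\xi}f_\xi\le\alpha_{f_\xi}+0.1\beta$. Averaging the two laws gives $\bar Pf_\xi\le\alpha_{f_\xi}+0.6\beta$.

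Fix pairs for which all of this holds on a set of $\xi$ of measure at least $1-3p$, and let $\mathcal G$ collect the corresponding $f_\xi$. Then (i), (ii) and the tail bound in (iii) hold. If $\E V(P_\xi)$ exceeded $2\beta$, concentration in $\xi$ would give $u(V(P_\xi)\le1.1\beta)\le p$, which is false. This proves (iii).

\emph{Thinning.} Rescale each constraint by its slack, setting $\tilde t_f=\beta t_f/(\beta+c_f)$, and let $\T=\{\tilde t_f:f\in\mathcal G\}$. By (i), $\ip{t_f}\xi\le c_f+V(P_\xi)$, so $\ip{\tilde t_f}\xi\le\beta+V(P_\xi)$. Thus $\E\max_{t\in\T}\ip t\xi\le3\beta$. For Gaussian outcomes, this expectation is $g(\T)$. For bounded outcomes, the contraction principle gives $g(\T)\le3\beta\,\E\|\gamma\|_\infty$. In both cases,
\[g(\T)\le3\beta\sqrt{2\lambda(N)}.\]
Choose $\eta=2^{-q}\ge c/\lambda(N)$ with $4C_\star\sqrt\eta\,g(\T)\le\beta/20$. For $\zeta\in\Omega$, pick $f_\zeta\in\mathcal G$ with $e_{f_\zeta}(\zeta)\ge0.9\beta$. Apply Lemma~\ref{lem:thin} with $\tau(\zeta)=\tilde t_{f_\zeta}$, and put $\mathcal G'=\{f_\zeta:\zeta\in\supp\pi\}$. With probability at least $1-p$, every $f\in\mathcal G'$ has $\ip{\tilde t_f}\xi\le\beta/10$, and hence
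\[e_f(\xi)\le0.6\beta+(\beta+c_f)/10-c_f\le0.7\beta.\]

\emph{The relaxation.} For bounded outcomes, raise the tolerances in $\mathcal G'$ by $0.7\beta$ and all others by $2\beta$, capping them at $1$. For Gaussian outcomes, take
\[\Sf'=\{\nu:\dist(\nu,\Sf)\le2\beta,\ \ip f\nu\le h(f)+0.7\beta\text{ for all }f\in\mathcal G'\}.\]
Under the relaxed standard, $P_\xi$ is safe with probability at least $1-4p\ge0.99$. Each $P_\zeta$ with $\zeta\in\supp\pi$ has violation at least $0.9\beta-0.7\beta=\beta/5$. Lemma~\ref{lem:observe} proves the first claim.

\emph{The regret bound.} Let $N$ attain $\Phi_\bias(n)$, and let $j=\lfloor cN/\lambda(N)\rfloor\le n$. If $j=0$ or $\bias(N)<C/\sqrt N$, then $\Phi_\bias(n)\le C\sqrt n$, and Theorem~\ref{thm:upper} suffices on its own. Otherwise, the first claim and Lemma~\ref{lem:reduction} give
\[\M_T'\ge Kj\,(1\wedge\bias(N))/80\ge cK\Phi_\bias(n)/\lambda(n),\]
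and Theorem~\ref{thm:upper} completes the proof.\qed

\end{document}
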